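# Adaptivity in Machine Teaching for General Hypothesis Classes: The Case of Minimal-Change Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who is corrected tends to change her hypothesis as little as she can. Chen et al. (2018) modeled this behavior by local preferences and gave two examples in which a teacher gains by watching the learner. We determine this gain for general hypothesis classes. Our learner moves to any consistent hypothesis whose weighted Hamming distance from her current one is within a factor $\alpha$ of the minimum. We prove that for every $\alpha<2$, an adaptive teacher reaches error $\varepsilon$ with $O(\log(1/\varepsilon))$ examples, on every pool and for every target, whenever the class has finite VC dimension $d$ and finite hollow star number $k$. This covers halfspaces and all intersection-closed and maximum VC classes. If the star number is infinite and $\alpha>1$, a non-adaptive teacher needs $\Omega(1/\varepsilon)$ examples in the worst case, and each observation of the learner saves only a constant factor. At $\alpha=2$ the exponential speedup disappears. For fixed $\alpha<2$, our teacher spends $k\,2^{O(d\log d)}$ examples per halving of the error, and we show that $k\,2^{\Omega(d)}$ are necessary.

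## 1 Introduction

Machine teaching asks how many examples a teacher needs to lead a learner to a target hypothesis. For a learner who may adopt any consistent hypothesis, the answer is the teaching dimension [2]. It is large even for simple classes: teaching a halfplane on a pool of $n$ points can require all $n$ labels.

Chen, Singla, Mac Aodha, Perona and Yue [1] proposed that this pessimism comes from ignoring two features of real teaching. Learners prefer hypotheses close to the one they hold, and teachers watch their learners. They showed that watching is useless when preferences do not depend on the learner's state, and that it helps on two particular classes with particular local preferences. Their main question was when, and by how much, adaptivity helps. Their general guarantee compares a greedy teacher with the optimal one under restrictive conditions, and it does not say how large the optimum is.

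We answer this question for learners who approximately minimize the number of predictions they change. Such a learner is defined on every hypothesis class and shares no code with the teacher. Our main result (Theorem 4) is that an adaptive teacher can reduce her error geometrically on any class with finite VC dimension and finite hollow star number. For instance, any halfspace on any $n$ points in fixed dimension can be taught exactly with $O(\log n)$ examples. No margin or other assumption on the pool is needed.

The obstacle is that each correction can create new mistakes, at far too many places to label in advance. We show that a number of examples independent of the pool size, all of which the learner already classifies correctly, makes almost all such moves unattractive.

We complement this with lower bounds. They show that the logarithmic rate needs both feedback and sufficiently local moves (Theorems 1 and 2), that the constant must be exponential in the VC dimension (Theorem 5), and that neither assumption on the class can be dropped (Theorem 6).

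## 2 Related Work

**Designed preferences.** If the learner's global preference is chosen to suit a finite class [3], then $O(d^2)$ examples suffice [4]. This was recently shown to be tight [5]; see also [6]. Mansouri et al. [7] obtain $O(d)$ with a designed preference that depends on both the current hypothesis and the version space. They also use Hamming distance as a local preference on a ten-element class. These general bounds concern the best learner for a class. Ours hold for every learner whose moves are nearly minimal.

**Teaching with feedback.** Balbach and Zeugmann [8, 9] exhibit gains from feedback for learners with restricted moves or limited memory. Dasgupta et al. [10] use feedback to teach a learner whose class is unknown, at a cost measured against the teaching dimension. Liu et al. [11] obtain geometric rates for gradient learners under richness conditions on the pool. Fast learning from random counterexamples [12, 13] is related, but there the learning algorithm is designed. In particular, Głuch and Urbanke [13] note that $O(d)$ samples from the error region control the next hypothesis inside that region, and they control it elsewhere by boosting. In our setting the learner's locality has to do that second job.

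**Stars and hollow stars.** The star number is due to Hanneke and Yang [14], building on an argument of Dasgupta [15]. Our lower bounds for limited feedback adapt their star construction. The hollow star number, a form of the dual Helly number, was studied by Bousquet et al. [16] in proper learning, following Kane et al. [17]. Refuting a function outside the class with a few examples is a classical tool in query learning [18]. The idea of blocking unwanted moves before giving a correction comes from the lattice example of [1].

## 3 The Teaching Model

We use the protocol of [1], with a distance between hypotheses and an accuracy parameter.

### 3.1 Classes and Pools

Let $\mathcal C$ be a class of Boolean functions on some domain. A *pool* is a finite subset $X$ of the domain with a probability distribution $\mu$ of full support. The hypothesis class $\mathcal H$ is the restriction of $\mathcal C$ to $X$, and $h^*\in\mathcal H$ is the target. We write
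$$\operatorname{dist}(g,h)=\mu\{x: g(x)\ne h(x)\},\qquad \operatorname{err}(h)=\operatorname{dist}(h,h^*).$$

A labeled sample is *realizable* if some member of the class agrees with it. We use three parameters of $\mathcal C$, none of which increases on restriction to a pool.

- The *VC dimension* $d$, assumed to be at least 1.
- The *star number* $s$: the largest size of a set on which some labeling, and all labelings that differ from it at exactly one point, are realizable [14].
- The *hollow star number* $k$: the least integer $k\geq2$ such that every finite unrealizable sample has an unrealizable subsample of size at most $k$ [16].

Halfspaces in $\mathbb R^D$ have $d=D+1$ and $k=D+2$, while $s=\infty$ for $D\ge2$. Intersection-closed classes and extremal classes, which include maximum classes, have $k\le d+1$ [16, §2.1]. Unions of at most two disjoint grid rectangles that are allowed to touch, a close relative of the class 2-Rec of [1], have $k\le20$ (Appendix E).

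### 3.2 Minimal-Change Learners

The learner starts at $h_0\in\mathcal H$. At each step she receives one point of $X$ with its label under $h^*$. Let $\mathcal H_{t+1}$ be the set of hypotheses consistent with all examples so far. She moves to some $h_{t+1}\in\mathcal H_{t+1}$ that minimizes a preference function $\sigma(\cdot\,;h_t)$. Ties are broken adversarially.

We say that $\sigma$ has *distortion* $\alpha\ge1$ if
$$\sigma(g;h)\le \operatorname{dist}(g,h)\le\alpha\,\sigma(g;h)\qquad\text{for all }g,h\in\mathcal H .$$
Every move then satisfies
$$\operatorname{dist}(h_{t+1},h_t)\le\alpha\min_{g\in\mathcal H_{t+1}}\operatorname{dist}(g,h_t).\tag{1}$$
In particular, the learner stays put when she already agrees with the new example.

The *Hamming learner* has $\sigma=\operatorname{dist}$ with $\mu$ uniform. Distortion $\alpha>1$ covers a learner whose own weights lie between $\mu(x)/\alpha$ and $\mu(x)$. It also covers one who perceives distances rounded down to powers of $\alpha$.

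### 3.3 Teachers and Their Costs

A teacher with *$q$ observations* presents examples in $q+1$ blocks and sees the learner's hypothesis only between blocks. The learner still updates after every example. The teacher's cost is the worst-case number of examples shown until $\operatorname{err}(h_t)\le\varepsilon$.

Let $T_\alpha(\varepsilon,q)$ be the supremum of the optimal cost over all pools, all $h_0,h^*$, and all $\sigma$ of distortion $\alpha$. The non-adaptive and adaptive costs are
$$N_\alpha(\varepsilon)=T_\alpha(\varepsilon,0),\qquad A_\alpha(\varepsilon)=T_\alpha(\varepsilon,\infty).$$
Our lower bounds hold when the teacher knows $\sigma$, as in [1]. Our upper bounds use only (1), so the teacher needs $\mu$ and $\alpha$ but not $\sigma$.

**Convention.** Swapping the two labels at a point changes none of $d,k,s$. We therefore assume $h^*\equiv0$ and identify each hypothesis with its set of mistakes. Thus $h^*=\emptyset$, $\operatorname{err}(h)=\mu(h)$, and a hypothesis is consistent exactly when it avoids all points shown. Logarithms are to base 2.

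## 4 The Value of Adaptivity

In this section we compare the two types of teachers and then interpolate between them.

### 4.1 Full Feedback

**Theorem 1.** *Let $\mathcal C$ have finite VC dimension and finite hollow star number. As $\varepsilon\to0$, the costs are as follows.*

| | Adaptive cost $A_\alpha(\varepsilon)$ | Non-adaptive cost $N_\alpha(\varepsilon)$ |
|---|---|---|
| $s<\infty$, any $\alpha$ | at most $s$ | at most $s$ |
| $s=\infty$, $1<\alpha<2$ | $\Theta(\log(1/\varepsilon))$ | $\tilde\Theta(1/\varepsilon)$ |
| $s=\infty$, $\alpha\ge2$ | $\tilde\Theta(1/\varepsilon)$ | $\tilde\Theta(1/\varepsilon)$ |

*The bound $A_\alpha(\varepsilon)=O(\log(1/\varepsilon))$ also holds for $\alpha=1$. The constants depend only on $d,k,\alpha$, and $\tilde\Theta$ hides one factor $\log(1/\varepsilon)$.*

When $s=\infty$, any slack in the learner's moves leaves a non-adaptive teacher essentially at the rate of random examples. Feedback gives an exponential improvement precisely when the slack is below 2.

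At $\alpha=1$ the non-adaptive cost depends on which ties occur, and feedback can still be essential. Let $|X|=n\geq 2$, and let $\mathcal H$ consist of $X$, the singletons, and $\emptyset$. Start the Hamming learner at $X$. After one example she may move to any remaining singleton. An adaptive teacher finishes with one more example, whereas a non-adaptive teacher needs all $n$.

### 4.2 Limited Feedback

In binary search, $q$ rounds of feedback reduce a cost of $n$ to about $n^{1/(q+1)}$. Teaching behaves differently: each observation is worth only a constant factor.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $q\ge0$.*

*(a) If $s=\infty$ and $\alpha>1$, then $T_\alpha(\varepsilon,q)\ge \beta^{q+1}/\varepsilon-2$, where $\beta=\min\{\alpha-1,1/2\}$.*

*(b) If $d,k<\infty$ and $\alpha<2$, then $T_\alpha(\varepsilon,q)=O\big((1+\lambda^q/\varepsilon)\log(1/\varepsilon)\big)$. Here $\lambda<1$ and the implied constant depend only on $d,k,\alpha$.*

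Under the assumptions of (a), a teacher with $o(\log(1/\varepsilon))$ observations still needs $\varepsilon^{-1+o(1)}$ examples. Theorems 1 and 2 are proved in Appendix C, using the algorithm of the next section.

## 5 Adaptive Teaching Algorithms

Throughout this section, $1\le\alpha<2$ and $\gamma=2-\alpha$. An *$\eta$-net on $S$* for a family of sets is a subset of $S$ that meets every member $A$ with $\mu(A\cap S)>\eta\mu(S)$. We use two standard facts about a family of VC dimension at most $D\geq1$.

- **Net theorem** [19]. For $0<\eta<1$ and every $S\subseteq X$, there is an $\eta$-net on $S$ of size at most $c_0(D/\eta)\log(2/\eta)$, where $c_0$ is absolute.
- **Sauer's lemma** [20]. The family has at most $(en/D)^D$ traces on any set of at most $n$ points, for $n\ge D$.

### 5.1 Teaching in Lessons

We begin with an easier protocol that explains the threshold 2. Suppose the teacher presents a whole set of examples, a *lesson*, and the learner updates only once, at its end.

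**Proposition 3.** *For every class of VC dimension $d$, one lesson of $O((d/\gamma)\log(2/\gamma))$ examples multiplies the error by at most $1-\gamma/2$.*

*Proof.* Let $h$ be the current hypothesis, and show a $(\gamma/4)$-net on $h$ for $\mathcal H$. The next hypothesis $g$ avoids the net, so $\mu(g\cap h)\le\gamma\mu(h)/4$. The target is consistent, so (1) gives $\operatorname{dist}(g,h)\le\alpha\mu(h)$. Hence
$$\mu(g)=\operatorname{dist}(g,h)-\mu(h)+2\mu(g\cap h)\le(1-\gamma/2)\,\mu(h).\qquad\blacksquare$$

The lower bounds of Appendix C apply to lessons as well. So in this protocol, Theorem 1 holds for *every* class of finite VC dimension.

### 5.2 Teaching One Example at a Time

In the protocol of [1] the learner moves after every example, and the argument above fails. She can dodge the net one point at a time, trading each old mistake for new ones.

Algorithm 1 prevents this by showing a *fence* before each correction. The fence lies outside the current error set $h$, so the learner does not move while it is shown. It cannot eliminate all hypotheses with new mistakes. Instead it ensures that each surviving hypothesis $g$ has a *twin* $g'\subseteq h$ that nearly agrees with $g$ inside $h$. The twin makes no new mistakes, so it is closer to $h$ unless $g$ makes few.

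> **Algorithm 1: Teaching with fences**
>
> Set $m=\lceil4c_0d\rceil$ and $\eta=\gamma/(16m)$. Repeat the following *phase*, stopping once the error is at most $\varepsilon$.
>
> 1. Choose a $\frac12$-net $M$ for $\mathcal H$ on the current error set, with $|M|\le m$.
> 2. For each $x\in M$, with $h$ denoting the learner's current hypothesis: if $x\in h$, show the points of $\mathrm{Fence}(h,x)$. Then, in either case, show $x$.
>
> **Fence$(h,x)$**
>
> 1. Let $Q\subseteq h$ consist of $x$ and an $\eta$-net on $h$ for $\{g\triangle g':g,g'\in\mathcal H\}$, of the size given by the net theorem.
> 2. For each trace $R\in\{g\cap Q:g\in\mathcal H\}$, let $S_R$ be the sample that labels $R$ by 1 and $(Q\setminus R)\cup(X\setminus h)$ by 0. If $S_R$ is unrealizable, select a minimal unrealizable subsample.
> 3. Return all points outside $h$ that occur in the selected subsamples.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have VC dimension at most $d$ and hollow star number at most $k$. For every $\mu$, $h_0$, $h^*$ and $0<\varepsilon<\operatorname{err}(h_0)$, and every learner satisfying (1) with $\alpha<2$, Algorithm 1 reaches error at most $\varepsilon$ within*
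$$k\left(\frac{Cd}{2-\alpha}\right)^{2d+1}\left\lceil\log\frac{\operatorname{err}(h_0)}{\varepsilon}\right\rceil$$
*examples.*

The proof is in Appendix B. For a uniform pool of $n$ points, taking $\varepsilon=1/(2n)$ gives exact teaching with $O(\log n)$ examples.

### 5.3 Limits of Adaptive Teaching

The next theorem shows that the linear dependence on $k$, an exponential dependence on $d$, and the logarithmic factor are needed simultaneously.

**Theorem 5.** *Let $d\ge66$, $k\ge2d$ and $L\ge1$ be integers. There are a finite class of VC dimension at most $d$ and hollow star number at most $k$, a target, and an initial hypothesis with at most $d^L$ mistakes, such that every teacher needs at least*
$$L\cdot k\cdot2^{d/64-12}$$
*examples to bring the Hamming learner to the target. This holds however she breaks ties.*

On these instances Theorem 4 gives $L\cdot k\cdot2^{O(d\log d)}$, while lessons need only $O(Ld\log d)$ examples. Thus a learner who updates after every example can be exponentially harder to teach.

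A class with $k=\infty$ can happen to be easy, for example because its teaching dimension is small on every pool. However, this does not survive two basic operations. Let $\mathcal C\times\mathcal C$ be the class on two disjoint copies of the domain that uses an arbitrary member of $\mathcal C$ on each copy.

**Theorem 6.** *Let $E(n)$ be the worst-case adaptive cost of teaching the Hamming learner exactly on a pool of at most $n$ points. The worst case is over all classes $(\mathcal C\times\mathcal C)\cup\{f\}$, where $f$ is any Boolean function, and all initial and target hypotheses. If $d$ and $k$ are finite, then $E(n)=O(\log n)$. Otherwise $E(n)\ge n/2$ for infinitely many $n$.*

Finally, examples that the learner already classifies correctly are indispensable.

**Proposition 7.** *For every $L$ there is an instance in which the Hamming learner can be taught exactly with $O(1)$ examples, but a teacher who shows only her current mistakes needs at least $L$.*

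Theorem 5 is proved in Appendix D, and the last two statements in Appendix E.

## 6 Conclusions

For minimal-change learners, the benefit of adaptivity is a general phenomenon. Without feedback, an infinite star number forces a cost of order $1/\varepsilon$ as soon as the learner has any slack. With feedback and distortion below 2, finite VC dimension and finite hollow star number give a logarithmic cost.

Two quantitative questions remain open. Our upper and lower bounds differ by a factor $\log d$ in the exponent. We also do not know whether halfspaces admit a constant polynomial in the dimension when examples arrive one at a time. Our results do not cover preferences far from Hamming distance, such as the edge-counting preference of [1], or teachers who can label only part of the pool.

## A Organization of the Appendices

Appendix B analyzes Algorithm 1. Appendix C proves Theorems 1 and 2. Appendix D constructs the classes of Theorem 5. Appendix E contains the remaining proofs.

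## B Proof of Theorem 4

We first show that fences are small and provide twins.

**Lemma 8.** *Let $x\in h$ and $F=\mathrm{Fence}(h,x)$. Then $F\cap h=\emptyset$ and $|F|\le k(c_1/\eta^2)^d$ for an absolute constant $c_1$. For every $g\in\mathcal H$ that avoids $F\cup\{x\}$, there is $g'\in\mathcal H$ with $g'\subseteq h\setminus\{x\}$ and*
$$\operatorname{dist}(g',h)\le\mu(h\setminus g)+\eta\mu(h).$$

*Proof.* By Sauer's lemma, the family of symmetric differences has at most $(10e)^{2d}<2^{10d}$ traces on any $10d$ points. Its VC dimension is therefore below $10d$, and the net theorem gives $|Q|=O(d/\eta^2)$. By Sauer's lemma again, $\mathcal H$ has at most $(c_1/\eta^2)^d$ traces on $Q$. A minimal unrealizable sample has at most $k$ points, which bounds $|F|$. Disjointness from $h$ holds by construction.

Let $g$ avoid $F\cup\{x\}$, and put $R=g\cap Q$. Then $g$ agrees with $S_R$ on $Q\cup F$. If $S_R$ were unrealizable, its selected subsample would lie in $Q\cup F$ and be realized by $g$, a contradiction.

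So some $g'\in\mathcal H$ realizes $S_R$. This means $g'\subseteq h$ and $g'\cap Q=g\cap Q$. Since $x\in Q\setminus g$, we have $x\notin g'$. The set $g\triangle g'$ misses $Q$, so $\mu((g\triangle g')\cap h)\le\eta\mu(h)$. Therefore
$$\operatorname{dist}(g',h)=\mu(h\setminus g')\le\mu(h\setminus g)+\eta\mu(h).\qquad\blacksquare$$

**Lemma 9.** *If one iteration of step 2 takes the learner from $h$ to $g$, then*
$$\mu(g)\le(1+2\eta)\,\mu(h)-\gamma\,\mu(h\setminus g).$$

*Proof.* If $x\notin h$, then $g=h$ and the claim is trivial. Otherwise the learner stays at $h$ while the fence is shown, and moves to $g$ when $x$ is shown. The twin $g'$ of Lemma 8 lies in $h\setminus\{x\}$, so it is consistent with all examples shown so far.

Put $a=\mu(h\setminus g)$ and $b=\mu(g\setminus h)$. By (1) and Lemma 8, $a+b\le\alpha(a+\eta\mu(h))$. Hence
$$\mu(g)=\mu(h)-a+b\le(1+\alpha\eta)\mu(h)-(2-\alpha)a.\qquad\blacksquare$$

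**Lemma 10.** *A complete phase multiplies the error by at most $1-\gamma/4$.*

*Proof.* Let $g_0,\dots,g_j$, with $j\le m$, be the hypotheses at the start of the phase and after each iteration. Put $\rho=\mu(g_0)$. Lemma 9 gives $\mu(g_i)\le(1+2\eta)^m\rho\le e^{1/8}\rho\le2\rho$ for all $i$.

The hypothesis $g_j$ avoids the net $M$, so $\mu(g_0\setminus g_j)\ge\rho/2$. Each point of $g_0\setminus g_j$ lies in some $g_{i-1}\setminus g_i$. Summing Lemma 9 over the iterations gives
$$\mu(g_j)\le\rho+4\eta m\rho-\gamma\sum_{i=1}^j\mu(g_{i-1}\setminus g_i)\le\rho+\frac{\gamma\rho}4-\frac{\gamma\rho}2.\qquad\blacksquare$$

*Proof of Theorem 4.* Since $e^{-3/4}<1/2$, Lemma 10 shows that $\lceil3/\gamma\rceil\le4/\gamma$ phases halve the error. By Lemma 8, a phase uses at most $m\big(1+k(c_1/\eta^2)^d\big)$ examples. We have $m=O(d)$ and $1/\eta=O(d/\gamma)$. Thus each halving costs at most $k(Cd/\gamma)^{2d+1}$ examples for an absolute constant $C$. ∎

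## C Proofs of Theorems 1 and 2

If $s=\infty$, then for every size there are a pool of that size and a target for which $\mathcal H$ contains $\emptyset$ and all singletons. We call this a *star pool*. The class may contain other sets too.

**Lemma 11.** *If $s=\infty$, $\alpha\ge2$ and $\varepsilon\le1/2$, then $A_\alpha(\varepsilon)\ge1/\varepsilon-1$.*

*Proof.* Take a uniform star pool with $n=\lceil1/\varepsilon\rceil-1$ points, so that every singleton has error above $\varepsilon$. Set $\sigma(\{y\};\{x\})=1/n$ for $y\ne x$, and $\sigma=\operatorname{dist}$ otherwise. This preference has distortion 2.

Start the learner at a singleton. When her point $x$ is shown, every consistent $g$ has $\sigma(g;\{x\})\ge1/n$. So she may move to any singleton not yet shown, and all $n$ points are needed. ∎

*Proof of Theorem 2(a).* Let $n$ be the largest integer with $n+1<\beta^{q+1}/\varepsilon$. Then $n\ge\beta^{q+1}/\varepsilon-2$, and we may assume $n\ge1$.

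Take a star pool with one point at level 0 and $n$ points at each of the levels $1,\dots,q+1$. Give each point at level $j$ weight proportional to $\beta^j$. Since $\beta\le1/2$, the normalizing constant is at most $n+1$. Every point therefore has weight above $\varepsilon$.

Set $\sigma(\{y\};\{x\})=\mu(x)$ when $y$ is one level deeper than $x$, and $\sigma=\operatorname{dist}$ otherwise. The distortion is $1+\beta\le\alpha$. If the learner is at $\{x\}$ and $x$ is shown, every consistent $g$ has $\sigma(g;\{x\})\ge\mu(x)$. So she may move to any consistent singleton at the next level.

Start her at the singleton of level 0, and truncate the teacher after $n-1$ examples. When her point is shown in block $i$, she moves to a point of the next level that occurs in none of the blocks $1,\dots,i$. Such a point exists, and block $i$ is already fixed when she moves. She moves at most once per block, so the $q+1$ levels suffice. Her error stays above $\varepsilon$, and the cost is at least $n$. ∎

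*Proof of Theorem 2(b).* Let $\theta=1-\gamma/4$. Let $j_0=O(\log(1/\varepsilon))$ be the least integer with $\theta^{j_0}\le\varepsilon$. Put $j=\min\{\lfloor q/m\rfloor,j_0\}$ and $\varepsilon'=\varepsilon\theta^{-j}$.

If $\varepsilon'<1$, the first block is an $\varepsilon'$-net on $X$ for $\mathcal H$. Otherwise it is empty. In both cases the error is then at most $\varepsilon'$. Now run $j$ phases of Algorithm 1. This needs one observation before each iteration, so at most $jm\le q$ in total. By Lemma 10 the final error is at most $\varepsilon$.

The phases cost $O(\log(1/\varepsilon))$. The first block is nonempty only if $j=\lfloor q/m\rfloor$. In that case it costs $O((\lambda^q/\varepsilon)\log(1/\varepsilon))$ with $\lambda=\theta^{1/m}$. ∎

*Proof of Theorem 1.* Always $A_\alpha\le N_\alpha$. Showing an $\varepsilon$-net on $X$ gives $N_\alpha(\varepsilon)=O((d/\varepsilon)\log(1/\varepsilon))$.

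For the first row we recall an argument from [14]. Let $Z$ be a minimal set meeting every nonempty hypothesis. By minimality, each $x\in Z$ has a hypothesis whose trace on $Z$ is $\{x\}$. Hence $|Z|\le s$, and showing $Z$ leaves only the target.

For the second row, Theorem 2(a) with $q=0$ gives $N_\alpha(\varepsilon)=\Omega(1/\varepsilon)$. Theorem 4 gives $A:=A_\alpha(\varepsilon)=O(\log(1/\varepsilon))$, also when $\alpha=1$. A teacher with cost at most $A$ needs at most $A$ observations, so
$$A\ge T_\alpha(\varepsilon,A)\ge\beta^{A+1}/\varepsilon-2 .$$
This forces $A=\Omega(\log(1/\varepsilon))$.

The third row follows from Lemma 11 and the net bound. ∎

## D Proof of Theorem 5

Set
$$\ell=\lfloor(d-2)/64\rfloor,\qquad r=64\ell,\qquad K=\lfloor k/8\rfloor,\qquad B=K2^{\ell-6}.$$
Distances in this appendix count points. We first build a class that traps the learner for $B$ examples, and then nest $L$ levels of it.

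**Lemma 12.** *There are a set $\Pi$ of $r$ positions and a family $\mathcal A$ of $\ell$-subsets of $\Pi$ such that each position lies in at least $2^{\ell-6}$ members, and any three distinct members cover more than $2\ell$ positions.*

*Proof.* We use the Gilbert–Varshamov argument. Let $W\subseteq\mathbb Z_{64}^\ell$ be maximal subject to two conditions: it is closed under adding constant vectors, and distinct words agree in fewer than $\ell/3$ coordinates.

A uniform word agrees with a fixed word in at least $\ell/3$ coordinates with probability at most $2^\ell64^{-\ell/3}=2^{-\ell}$. If $|W|<2^\ell$, some word therefore agrees with every word of $W$ in fewer than $\ell/3$ coordinates. The same holds for its 64 shifts, which agree with one another nowhere. Adding them contradicts maximality, so $|W|\ge2^\ell$.

Let $\Pi=[\ell]\times\mathbb Z_{64}$, and let $\mathcal A$ consist of the graphs of the words of $W$. By closure under shifts, each position lies in $|W|/64$ graphs. Three graphs cover more than $3\ell-3(\ell/3)=2\ell$ positions. ∎

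**The trap.** Let $\mathcal A_p$ be the set of members of $\mathcal A$ containing $p$. Define
$$Y=\{(p,a,b):p\in\Pi,\ a\in\{0,1\}^{\mathcal A_p},\ b\in[K]\}.$$
For $u\in\{0,1\}^{\mathcal A}$ and $c\in[K]^\Pi$, the *trap state* $t(u,c)$ is the $r$-element set
$$t(u,c)=\{(p,u|_{\mathcal A_p},c_p):p\in\Pi\}.$$
Let $\mathcal G$ consist of all trap states and all subsets of $Y$ with fewer than $r-2\ell$ points.

**Lemma 13.** *The class $\mathcal G$ has VC dimension at most $r$ and hollow star number at most $r+4K$.*

*Proof.* Every member has at most $r$ points, which bounds the VC dimension.

Consider an unrealizable sample with positive set $P$ and negative set $N$. We may assume these are disjoint, since otherwise two examples suffice. Then $|P|\ge r-2\ell$, or else $P$ itself realizes the sample. If $|P|>r$, any $r+1$ positives are unrealizable. If $|P|\le r$ and no trap state contains $P$, the positives alone are unrealizable.

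In the remaining case, the points of $P$ occupy distinct positions, and the set $U$ of unoccupied positions has size at most $2\ell$. By Lemma 12, at most two members of $\mathcal A$ lie inside $U$. For every other member $A$, the condition $P\subseteq t(u,c)$ determines $u_A$. So at most four vectors $u$ occur among the trap states containing $P$.

For each such $u$, there is a position $p\in U$ at which all $K$ points $(p,u|_{\mathcal A_p},b)$ lie in $N$. Otherwise $c$ could be chosen to realize the sample. Together with $P$, these at most $4K$ negatives form an unrealizable subsample. ∎

**Lemma 14.** *Let $t$ be a trap state, and let $Z\subseteq Y$ satisfy $|Z|<B$ and $|Z\cap t|=1$. Among the members of $\mathcal G$ that avoid $Z$, every one nearest to $t$ is a trap state.*

*Proof.* Write $t=t(u,c)$, and let $p$ be the position of the point in $Z\cap t$. For $A\in\mathcal A_p$ and $b\in[K]$, form a trap state $t_{A,b}$ by flipping $u_A$ and setting $c$ to $b$ on $A$. This replaces the points of $t$ at the positions in $A$, including $p$, by $\ell$ new points.

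Each new point determines $b$. It also determines $A$, as the only coordinate where its second component differs from $u$. So the sets $t_{A,b}\setminus t$ are pairwise disjoint. There are at least $B$ of them, so some $t_{A,b}$ avoids $Z$. Its distance from $t$ is $2\ell$, whereas every member of $\mathcal G$ that is not a trap state is at distance greater than $2\ell$. ∎

**Nesting.** Fix a trap state $t_0$. Let $X=Y^L$ be the set of words of length $L$, and let $X_v$ be the set of words with prefix $v$. Define
$$D_v=\{v\}\times t_0^{\,L-|v|}\quad(|v|\le L),\qquad h_{v,g}=\bigcup_{y\in g}D_{vy}\quad(|v|<L,\ g\in\mathcal G).$$
Let $\mathcal G_v=\{h_{v,g}:g\in\mathcal G\}$ and $\mathcal H=\bigcup_v\mathcal G_v$. Note that $h_{v,t_0}=D_v$ and $h_{v,\{y\}}=D_{vy}$. The class $\mathcal H$ contains $\emptyset$ and all singletons.

Each $\mathcal G_v$ arises from $\mathcal G$ by duplicating points and adding points that lie in no hypothesis. These operations create no larger shattered sets. Any minimal unrealizable sample they create either has size at most two or is a copy of one for $\mathcal G$. So the bounds of Lemma 13 hold for $\mathcal G_v$.

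We also need the following property:
$$\text{if }h\in\mathcal H\text{ meets }X_{vy}\text{ and }X_{vy'}\text{ with }y\ne y',\text{ then }h\cap X_v\in\mathcal G_v.\tag{2}$$
To see this, write $h=h_{w,g}\subseteq X_w$. Then $w$ must be a prefix of $v$. If $w=v$, we are done. Otherwise $h=\{w\}\times g\times t_0^{\,L-|w|-1}$, and its nonempty intersection with $X_v$ equals $D_v\in\mathcal G_v$.

**Lemma 15.** *The class $\mathcal H$ has VC dimension at most $r+2$ and hollow star number at most $r+4K+2$.*

*Proof.* Let $S$ be shattered, with $|S|\ge2$. Let $v$ be the longest common prefix of $S$, and choose $x_1,x_2\in S$ that differ immediately after $v$. By (2), every subset of $S$ containing both $x_1$ and $x_2$ is a trace of $\mathcal G_v$. So $\mathcal G_v$ shatters $S\setminus\{x_1,x_2\}$, and $|S|\le r+2$.

Now let $(P,N)$ be an unrealizable sample with $P\cap N=\emptyset$. Since $\mathcal H$ contains $\emptyset$ and the singletons, $|P|\ge2$. Choose $v,x_1,x_2$ for $P$ as above. The members of $\mathcal G_v$ lie in $X_v$, so none of them realizes $(P,N\cap X_v)$. Take a subsample of this of size at most $r+4K$ that none of them realizes, and add the positives $x_1,x_2$. By (2), the result is unrealizable in $\mathcal H$. ∎

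**Lemma 16.** *Suppose the Hamming learner is at $D_v$, with $|v|<L$. Until she reaches a set $D_{vy}$, she has more than $r^{L-|v|-1}$ mistakes. When she first reaches such a set, at least $B$ of the points shown so far lie in $X_v\setminus X_{vy}$.*

*Proof.* Let $n=r^{L-|v|-1}$ be the common size of the sets $D_{vy}$. Suppose she is at $h=h_{v,g}$ with $|g|\ge2$, and a point of $h$ is shown. Some $D_{vy}\subseteq h$ is still consistent, so her next hypothesis $h'$ is within distance $|h|-n$ of $h$. There are two cases.

- If $h'$ meets two of the sets $X_{vy}$, then $h'\cap X_v$ belongs to $\mathcal G_v$ by (2). It is consistent, and it is strictly nearer to $h$ unless it equals $h'$. Hence $h'\in\mathcal G_v$.
- Otherwise $|h'\cap h|\le n$. The distance bound then forces $h'=D_{vy}$ for some $y\in g$.

In both cases $h'=h_{v,g'}$ with $g'\ne\emptyset$. By induction she stays at hypotheses $h_{v,g}$ with $|g|\geq2$ until she reaches some $D_{vy}$. This proves the first claim.

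Let $Z_v$ be the set of $y\in Y$ for which $D_{vy}$ contains a point shown so far. At each move above, $|Z_v\cap g|=1$. Also, $g'$ is a nearest member of $\mathcal G$ to $g$ that avoids $Z_v$, because distances in $\mathcal G_v$ are $n$ times those in $\mathcal G$. She starts with $g=t_0$, so by Lemma 14 she cannot leave the trap states while $|Z_v|<B$.

Thus $|Z_v|\ge B$ when she reaches $D_{vy}$. Since $D_{vy}$ is consistent, $y\notin Z_v$. The elements of $Z_v$ therefore account for at least $B$ distinct shown points in $X_v\setminus X_{vy}$. ∎

*Proof of Theorem 5.* We have $r+2\le d$ and $r+4K+2\le d+k/2\le k$, so Lemma 15 gives the required parameters. Let $h^*=\emptyset$ and $h_0=t_0^{\,L}$, which has $r^L\le d^L$ mistakes.

By Lemma 16, a learner who reaches the target passes through $D_{v_0},D_{v_1},\dots,D_{v_L}$, where $v_0$ is the empty word and each $v_{i+1}$ extends $v_i$ by one letter. Each of the $L$ disjoint sets $X_{v_i}\setminus X_{v_{i+1}}$ contains at least $B$ shown points. Finally, $K\ge k/16$ and $\ell\ge d/64-2$, so $B\ge k\,2^{d/64-12}$. ∎

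## E Remaining Proofs

*Proof of Theorem 6.* Suppose $d$ and $k$ are finite. The class $\mathcal C\times\mathcal C$ has VC dimension at most $2d$. Its hollow star number is at most $k$, since an unrealizable sample is unrealizable on one of the two copies. Adding one function increases each parameter by at most one. Theorem 4 gives $E(n)=O(\log n)$.

If $d=\infty$, take a shattered pool of $n$ points and an initial hypothesis that is wrong everywhere. The Hamming learner corrects at most one point per example, so $E(n)\ge n$.

If $k=\infty$, there are minimal unrealizable samples of arbitrarily large size $j\geq 3$. Their points are distinct. Take both copies of such a sample as the pool, and let the target $f$ agree with the sample on both copies. By minimality, on each copy the class $\mathcal C$ realizes every singleton error set, but not the empty one.

Start the learner at a pair $\{x,x'\}$ with one point in each copy. When $x$ is shown, no consistent hypothesis is at distance one, because $\{x'\}$ is not in the class. So she may move to $\{y,x'\}$ for any unshown $y$ in the copy of $x$. The same holds when $x'$ is shown. She can continue until one copy is exhausted, so $E(2j)\ge j$. ∎

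*Proof of Proposition 7.* Take the complete 5-ary tree of depth $L$. Each node carries a set of five points, one in each of the slots $0,\dots,4$. Child $i$ of a node at depth $j$ replaces the points in exactly two slots by new points. These two slots are chosen to include both $i$ and $j\bmod5$. Let $\mathcal H$ consist of these sets and the target $\emptyset$, and start the learner at the root.

The VC dimension is at most 5. Each point survives for at most five consecutive depths, so it lies in at most $1+5+\dots+5^4=781$ hypotheses. An unrealizable sample contains a positive point, and one more example refutes each hypothesis containing that point. Hence $k\le782$. The initial hypothesis has five mistakes, so Theorem 4 gives an absolute bound on the teaching cost.

Distinct nodes are at distance at least four: their sets have equal size, and one of them has two new points that the other lacks. The target is at distance five from every node. If only current mistakes are shown and the learner has always moved down the tree, then the new points of her children have not been shown. When the point in slot $i$ is shown, child $i$ is therefore a nearest consistent hypothesis. She can descend in this way for $L$ steps. ∎

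*The bound $k\le20$ for two disjoint rectangles.* Consider a finite labeled sample of grid cells. Say that a vertical grid line *fails on the left* if the bounding box of the positives to its left contains a negative. Define failure on the right, and failure of horizontal lines, in the same way. Two disjoint rectangles are separated by a grid line, so the sample is unrealizable exactly when every line fails on some side.

A failure on the left is witnessed by at most four positives and one negative. The same witnesses work for every line further to the right, and the symmetric statement holds for failures on the right. If all vertical lines fail, take the leftmost one that fails on the left. The line before it fails on the right. So ten examples make all vertical lines fail, and ten more do the same for horizontal lines. ∎
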